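# A Short Proof of the Approximation Guarantees for Semi-random Graph Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Makarychev, Makarychev and Vijayaraghavan showed that Balanced Cut, Multicut, Min Uncut, Small Set Expansion and Sparsest Cut have constant factor bi-criteria approximations when the edges between planted clusters are a subset of a random graph and all other edges are arbitrary. We give a short proof of this result and of the Hidden Solution Sparsification theorem behind it.

The algorithm repeats one step: solve the SDP, remove the most populated ball, and cut the long edges. Its analysis rests on the fact that the removed balls are disjoint. The property of random graphs that it needs follows from random hyperplanes and a union bound. The proof also saves a factor of $\log\log n$ in the required edge density.

## 1 Introduction

### 1.1 Overview

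The best known worst-case algorithms for the basic graph partitioning problems lose a factor between $\sqrt{\log n}$ and $\log n$. Makarychev, Makarychev and Vijayaraghavan [14] proved that a little randomness in the input removes this loss. For Balanced Cut, their model is the following.

**Definition 1.1.** (SEMI-RANDOM BALANCED CUT) *A set of $n$ vertices is split into two hidden halves. Each pair that crosses the split is marked independently with probability $\varepsilon$. An adversary sees the marks and picks any graph whose crossing edges are all marked.*

The benchmark is the expected number of marked pairs, $\varepsilon n^2/4$. We prove the following.

**Informal Theorem.** *With high probability over the marks, a polynomial-time algorithm finds a cut with $\Omega(n)$ vertices on each side and expected cost*
$$O\big(\varepsilon n^2+n\sqrt{\log n}\,\log\log n\big).$$

**Informal Theorem.** *If the hidden sides have sizes $\rho n\le n/2$ and $(1-\rho)n$, one can likewise find a set of size $\Theta(\rho n)$ whose expected edge boundary is*
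$$O\big(\varepsilon\rho n^2+n\sqrt{\log n\log(1/\rho)}\,\log\log n\big).$$

The bounds in [14] have $(\log\log n)^2$ in place of $\log\log n$. We reprove the sparsification theorem of that paper (its Theorem 3.1) and all five of its applications. The only partitioning results we quote are worst-case approximation algorithms. We do not revisit Section 6 of [14], which derives a recovery result from the Sparsest Cut guarantee, or Section 7, which concerns a different model.

### 1.2 Prior Research

The model generalizes the planted bisection model of Bui, Chaudhuri, Leighton and Sipser [4] and the semi-random model of Feige and Kilian [8]. We keep the plan of [14]: thin out the hidden cut by a factor $D$, and then run a worst-case $D$-approximation. Local relaxations, feasible sets, and the idea of alternately removing dense balls and long edges all come from [14]. Crude SDPs and long edge removal go back to Kolla, Makarychev and Makarychev [12].

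Two later papers build on this plan. Cohen-Addad, d'Orsi and Mousavifar [7] make the Balanced Cut algorithm run in almost linear time. They retain heavy vertex removal and use the structural theorem of [14]. The algorithm for permutation-invariant random edges in [15] works at a fixed length scale, as ours does. It uses a decreasing sequence of heaviness thresholds and a system of vertex budgets, and its additive term is $n\log^3 n$.

**Comparison of Techniques.** Our proof differs from that of [14] in three places.

1. The sparsification algorithm in [14] passes through shrinking length scales. At each scale an inner loop removes *all* heavy vertices, using connected components and maximal independent sets of an auxiliary graph. We remove one ball for each SDP solution. There are no scales, heaviness thresholds or inner loop.
2. The structural theorem in [14] uses dimension reduction and a net. We average one linear inequality over random hyperplanes.
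3. The Small Set Expansion algorithm in [14] needs a modified, vertex-weighted version of the algorithm of Bansal et al. [3] and a separate LP rounding. We compute a minimum cut and then call [3] unchanged.

In exchange, we solve $D=O(\log n)$ semidefinite programs instead of $O(\log D)$.

**Other Related Research.** Several of our tools are borrowed. Choosing the most populated ball is a familiar clustering step; see, for example, [6]. Encoding vectors by hyperplane signs comes from [10, 5]. Guédon and Vershynin [11] also take a union bound over sign patterns and then pass to SDP solutions, in their case by Grothendieck's inequality. Our minimum cut step is in the spirit of flow-based cut improvement [13] and of the Damage Control procedure of [15].

### 1.3 Our Techniques

Let $X$ be the cost we aim for. In every SDP solution, the number of short random edges is at most $X(m/n+1/D)$, where $m$ is the largest number of vertices in a ball of a fixed radius.

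Suppose that in round $t$ we remove such a ball, with $m_t$ vertices, and cut all long edges. Then $f_t\le X(m_t/n+1/D)$ random edges remain. The balls are disjoint, so $\sum_t m_t\le n$ and
$$f_1+\dots+f_D\le 2X.$$

This inequality gives both of the things we need. The next round cuts $O(f_t)$ edges, because $O(f_t)$ bounds its SDP value. So the total cost is $O(X)$. Also, $f_t$ never increases, so $f_D\le 2X/D$.

**Organization.** Section 2 fixes notation. Section 3 states the sparsification theorem and derives the approximation algorithms. Section 4 proves that theorem, and Section 5 proves the bound on short random edges. Appendix A checks that the Small Set Expansion SDP is local. Appendix B shows that our sparsification theorem contains the one in [14].

## 2 Preliminaries

We assume that $n=|V|$ exceeds a suitable absolute constant, and $\log$ denotes the base 2 logarithm. For a set $F$ of vertex pairs, $F[M]$ is the set of pairs in $F$ that lie inside $M$. For disjoint $A$ and $B$, $F(A,B)$ is the number of pairs in $F$ that join $A$ to $B$. As in [14], we ignore the numerical precision of SDP solvers.

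### 2.1 Partitions

For a partition $\mathcal P$ of $V$, let $E_K$ be the set of all pairs whose ends lie in different parts. We will merge parts using the following fact.

**Claim 2.1.** *If disjoint sets have size at most $\beta$ each and total size at least $\alpha$, then some union of them has size in $[\alpha,\max(2\alpha,\beta)]$.*

*Proof.* If one set has size at least $\alpha$, take it. Otherwise add sets until the total first reaches $\alpha$. $\square$

### 2.2 Partitioning Problems

We use the following polynomial-time algorithms for arbitrary $n$-vertex graphs.

* **Balanced Cut** [2]. Fix $c\in(0,1/2]$, and let $OPT$ be the smallest cost of a cut with at least $cn$ vertices on each side. One can find a cut of cost $O(\sqrt{\log n})\,OPT$ with $\Omega(n)$ vertices on each side.
* **Sparsest Cut** [2]. The minimum of $E(A,V\setminus A)/|A|$ over $0<|A|\le n/2$ has an $O(\sqrt{\log n})$-approximation.
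* **Multicut** [9]. Deleting the fewest edges so as to disconnect given terminal pairs has an $O(\log n)$-approximation.
* **Min Uncut** [1]. Finding a cut with the fewest uncut edges has an $O(\sqrt{\log n})$-approximation.
* **Small Set Expansion** [3, Theorem 1.3]. Given an integer $1\le \ell\le n/2$, let $OPT$ be the smallest edge boundary of a set of size $\ell$. One can find a set $A$ with $c_1\ell\le|A|\le 3\ell/2$ and edge boundary $O(\sqrt{\log n\log(n/\ell)})\,OPT$. Here $c_1\in(0,1]$ is an absolute constant.

Repetition reduces the failure probability of these algorithms to $2^{-n}$. Failures then add only $o(1)$ to our expected costs, and we ignore them.

### 2.3 Semi-random Model

**Definition 2.2.** *Let $E_R$ contain each pair of $E_K$ independently with probability $\varepsilon$. The family $SR(\mathcal P,\varepsilon)$ consists of all graphs $G=(V,E)$ with $E\cap E_K\subseteq E_R$. We write $\text{sr-cost}(\mathcal P,\varepsilon)=\varepsilon|E_K|$.*

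### 2.4 Local SDP Relaxations, Feasible Sets and Dispersion

An *SDP solution* is a map $\varphi:V\to\mathbb R^n$ for which $d_\varphi(u,v)=\|\varphi(u)-\varphi(v)\|^2$ obeys the triangle inequality. Let $\Phi$ be a non-empty set of SDP solutions.

**Definition 2.3.** *A set $Z\subseteq V$ is $\Phi$-feasible if its $d_\varphi$-diameter is at most $1/4$ for some $\varphi\in\Phi$.*

**Definition 2.4.** *Let $\mathcal O\subseteq V$. We call $\Phi$ an $\mathcal O$-local relaxation of $\mathcal P$, with constant $C_0$, if for every set of pairs $E'$ and every $\varphi\in\Phi$ minimizing $\sum_{e\in E'}d_\varphi(e)$,*
$$\sum_{e\in E':\ e\cap\mathcal O\ne\varnothing}d_\varphi(e)\le C_0\,|E'\cap E_K|.$$

In [14] the right side counts only pairs that meet $\mathcal O$, so every local relaxation in that sense is one in ours.

The *planted solution* maps the parts of $\mathcal P$ to orthonormal vectors. It gives $E'$ total length $2|E'\cap E_K|$. Hence every $\Phi$ that contains it is $V$-local with $C_0=2$.

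Given $\varphi$, call a pair *short* if $d_\varphi\le 2^{-10}$, and *long* otherwise. Call it *close* if $d_\varphi\le 1/16$. For $M\subseteq V$, let
$$m_\varphi(M)=\max_{u\in M}\big|\{v\in M: d_\varphi(u,v)\le 1/16\}\big|,\qquad m_\varphi(\varnothing)=0.$$

**Definition 2.5.** (DISPERSION) *A set of pairs $F$ is $(X,D)$-dispersed for $\Phi$ if $|F|\le X$ and, for all $\varphi\in\Phi$ and $M\subseteq V$,*
$$\big|\{e\in F[M]: e\text{ is short}\}\big|\le X\left(\frac{m_\varphi(M)}{n}+\frac1D\right).$$

This is a single-scale form of the geometric expansion of [14]. It passes to subsets of $F$. For a union of two sets, the values of $X$ add.

## 3 Hidden Solution Sparsification and Applications

**Theorem 3.1.** (HIDDEN SOLUTION SPARSIFICATION) *There is a randomized polynomial-time algorithm whose input is a graph $G=(V,E)$, a separation oracle for $\Phi$, and an integer $D\ge1$. It splits $V$ into a set $M$ and a family $\mathcal Z$ of $\Phi$-feasible sets. It splits $E$ into $E^+$ and $E^-$, so that each edge of $E^+$ lies inside $M$ or inside one $Z\in\mathcal Z$.*

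*Suppose that $\Phi$ is an $\mathcal O$-local relaxation of $\mathcal P$ with constant $C_0$, and that $E\cap E_K$ is $(X,D)$-dispersed for $\Phi$. The algorithm is not given $\mathcal O$, $\mathcal P$ or $X$. Then, in every run,*
$$|E^+[M]\cap E_K|\le 2X/D, \tag{1}$$
*and*
$$\mathbb E\,\big|\{e\in E^-: e\cap\mathcal O\neq\varnothing\}\big|\le 3\cdot2^{10}\,C_0X. \tag{2}$$

Appendix B shows that geometric expansion implies dispersion, so this statement contains Theorem 3.1 of [14].

All SDPs below use unit vectors. By Theorem 5.1, for any fixed $D\ge 2$, with probability at least $1-2^{-n}$ the set $E_R$ is $(X,D)$-dispersed for all of them, where
$$X=8\,\text{sr-cost}(\mathcal P,\varepsilon)+\Theta(nD\log D). \tag{3}$$
The same then holds for $E\cap E_K$, for every $G\in SR(\mathcal P,\varepsilon)$.

*In the rest of this section, algorithms are randomized and run in polynomial time. Each guarantee holds with probability at least $1-2^{-n}$ over the random pairs, simultaneously for all graphs the adversary may choose. Expectations are over the algorithm's coins.*

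### 3.1 Balanced Cut

**Theorem 3.2.** *Let $\mathcal P$ be a bisection or, more generally, a partition with parts of size at most $5n/6$. Given $G\in SR(\mathcal P,\varepsilon)$, one can find a cut with $\Omega(n)$ vertices on each side and expected cost*
$$O\big(\text{sr-cost}(\mathcal P,\varepsilon)+n\sqrt{\log n}\,\log\log n\big).$$

Let $\Phi_s$ be the set of SDP solutions that satisfy, for all $u,v\in V$,
$$\|\varphi(u)\|=1,\qquad \langle\varphi(u),\varphi(v)\rangle\ge0,\qquad \sum_{z\in V}\langle\varphi(u),\varphi(z)\rangle\le s.$$
This is the Crude SDP of [14]. Inner products within a set of diameter at most $1/4$ are at least $7/8$. So every $\Phi_s$-feasible set has at most $8s/7$ vertices.

*Proof.* Apply Theorem 3.1 with $D=\lceil\sqrt{\log n}\,\rceil$ and $\Phi=\Phi_{5n/6}$, which contains the planted solution.

The sets $Z\in\mathcal Z$ and $M\cap P$, for $P\in\mathcal P$, partition $V$. Each has size at most $20n/21$. By (1), at most $2X/D$ edges of $E^+$ join different sets. By Claim 2.1, the graph $(V,E^+)$ has a cut of cost at most $2X/D$ with at least $n/21$ vertices on each side.

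Run the worst-case Balanced Cut algorithm on $(V,E^+)$. It cuts $O(X)$ edges of $E^+$, and $\mathbb E|E^-|=O(X)$ by (2). Now use (3). $\square$

### 3.2 Multicut and Min Uncut

**Theorem 3.3.** *Let $\mathcal P$ be any partition. Given $G\in SR(\mathcal P,\varepsilon)$ and any terminal pairs separated by $\mathcal P$, one can find a partition that separates them and has expected cost*
$$O\big(\text{sr-cost}(\mathcal P,\varepsilon)+n\log n\log\log n\big).$$

*Proof.* Let $\Phi$ consist of the unit vector SDP solutions in which each terminal pair is orthogonal. It contains the planted solution. Apply Theorem 3.1 with $D=\lceil\log n\rceil$.

No $\Phi$-feasible set contains a terminal pair. So deleting the at most $2X/D$ edges of $E^+[M]\cap E_K$ disconnects all pairs in $(V,E^+)$. The worst-case algorithm therefore finds a multicut of $(V,E^+)$ with $O(X)$ edges. Add $E^-$ to it and use (2). $\square$

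In the Min Uncut model of [14], each pair on the *same* side of a hidden cut is marked independently with probability $\varepsilon$. The graph may contain any marked pairs and any crossing pairs.

**Corollary 3.4.** *In this model one can find a cut that leaves $O(\varepsilon n^2+n\sqrt{\log n}\log\log n)$ edges uncut in expectation.*

*Proof.* Let $\sigma:V\to\{\pm1\}$ describe the hidden cut. Pass to the double cover on $V\times\{\pm1\}$, where a pair $\{u,v\}$ has the two lifts $\{(u,a),(v,-a)\}$, $a=\pm1$. Partition the cover by the value of $a\sigma(u)$. This partition separates the terminal pairs $\{(u,1),(u,-1)\}$, and the only edges crossing it are lifts of marked pairs.

Order the two lifts of each pair in advance. The first lifts of the marked pairs can be extended, with independent coins, to a set distributed as $E_R$ for the cover. So can the second lifts. Applying Theorem 5.1 to both shows that the crossing edges are $(X,D)$-dispersed, with $D=\lceil\sqrt{\log n}\,\rceil$ and $X=O(\varepsilon n^2+nD\log D)$.

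Sparsify the cover using this $D$ and the Multicut SDP. Delete from $G$ the edges that have a lift in $E^-$, and call the result $G'$. This deletes $O(X)$ edges in expectation. As in Theorem 3.3, deleting at most $2X/D$ more edges of $G'$ disconnects all terminal pairs in its cover. That makes $G'$ bipartite, since an odd cycle through $u$ lifts to a path from $(u,1)$ to $(u,-1)$. So the worst-case Min Uncut algorithm leaves $O(X)$ edges of $G'$ uncut. $\square$

### 3.3 Small Set Expansion

**Theorem 3.5.** *Let $\mathcal P=\{S,V\setminus S\}$ with $|S|=\rho n\le n/2$. Given $\rho$ and $G\in SR(\mathcal P,\varepsilon)$, one can find a set $A$ with $|A|=\Theta(\rho n)$, $|A|\le n/2$ and*
$$\mathbb E\,[E(A,V\setminus A)]=O\big(\text{sr-cost}(\mathcal P,\varepsilon)+n\sqrt{\log n\log(1/\rho)}\,\log\log n\big).$$
*More generally, the expected cost is $O(X)$ whenever $E\cap E_K$ is $(X,D)$-dispersed for unit vector solutions, with $X\ge1$ and $D=\Omega(\sqrt{\log n\log(1/\rho)})$.*

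*Proof.* Let $s=\rho n$. We may take $D=\lceil\sqrt{\log n\log(1/\rho)}\,\rceil$, after increasing $X$ by a constant factor if necessary. If $\rho\ge1/6$, run the algorithm of Theorem 3.2 and return the smaller side. So assume $\rho<1/6$.

By Lemma A.1, $\Phi_s$ is an $S$-local relaxation. Apply Theorem 3.1 to it. Now (2) controls only the edges of $E^-$ that meet $S$. We therefore look for a region in which $E^-$ is cheap.

Let $w(U)$ be the sum of the $E^-$-degrees of the vertices in $U$. Put
$$W=w(S)+E^+(S,V\setminus S)+1,\qquad \lambda=2W/s.$$
By (2) and $|E\cap E_K|\le X$, we have $\mathbb E W=O(X)$. Assume for now that the algorithm knows $W$. It finds a set $U\subseteq V$ minimizing the submodular function
$$g(U)=w(U)+E^+(U,V\setminus U)-\lambda|U|.$$
This is a minimum cut computation: add to $(V,E^+)$ a source joined to each $u$ with capacity $\lambda$, and a sink joined to each $u$ with capacity $w(\{u\})$.

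The set $U$ has two properties. First, submodularity and minimality give
$$-\lambda|S\cap U|\le g(S\cap U)\le g(S)+g(U)-g(S\cup U)\le g(S)\le -W,$$
so $|S\cap U|\ge s/2$. Second, for every $A\subseteq U$,
$$0\ge g(U)-g(U\setminus A)=w(A)+E^+(A,V\setminus U)-E^+(A,U\setminus A)-\lambda|A|,$$
and therefore
$$E(A,V\setminus A)\le w(A)+E^+(A,V\setminus U)+E^+(A,U\setminus A)\le\lambda|A|+2E^+(A,U\setminus A). \tag{4}$$

If $|U|\le3s$, let $A=U$. Otherwise, consider the sets $S\cap M\cap U$ and $Z\cap U$ for $Z\in\mathcal Z$. They are disjoint, cover $S\cap U$, and have size at most $8s/7$ each. By Claim 2.1 and (1), some union $B$ of them satisfies
$$s/2\le|B|\le 8s/7\le|U|/2,\qquad E^+(B,U\setminus B)\le 2X/D. \tag{5}$$
Run the worst-case Small Set Expansion algorithm on $(U,E^+[U])$ with $\ell=|B|$, and let $A$ be its output. Its approximation ratio is $O(D)$, since $|U|/\ell\le2/\rho$.

In both cases $c_1s/2\le|A|\le3s\le n/2$ and $E^+(A,U\setminus A)=O(X)$. By (4), the set $A$ has cost at most $6W+O(X)$ in $G$.

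The algorithm does not know $W$ or $\ell$. It tries all positive integers $W\le 2n^2$ and $\ell\le|U|/2$, and returns the cheapest candidate with size in $[c_1s/2,3s]$. $\square$

### 3.4 Sparsest Cut

**Theorem 3.6.** *Let $\mathcal P$ have two parts, and let $\varepsilon\eta\ge\sqrt{\log n}\,\log\log n/n$. Given $G\in SR(\mathcal P,\varepsilon)$ and any $V'\subseteq V$ with at least $\eta n$ vertices in each part, one can find, with probability exponentially close to 1, a set $A\subset V'$ with $0<|A|\le|V'|/2$ and*
$$E(A,V'\setminus A)/|A|=O(\varepsilon n).$$

*Proof.* Work in $G[V']$ with $D=\lceil\sqrt{\log n}\,\rceil$. Let $S$ be the smaller hidden part of $V'$, and let $s=|S|\ge\eta n$. Part II of Theorem 5.1 gives dispersion with $X=O(\varepsilon sn+nD\log D)=O(\varepsilon sn)$.

If $s\ge|V'|/6$, the algorithm of Theorem 3.2 gives expected ratio $O(X/s)$. Otherwise construct $U$ as in Theorem 3.5. If $|U|\le3s$, take $A=U$. If not, run the worst-case Sparsest Cut algorithm on $(U,E^+[U])$. By (5), it returns $A$ with $E^+(A,U\setminus A)=O(X/s)\,|A|$. In either case, (4) bounds the ratio by $\lambda+O(X/s)$, which has expectation $O(X/s)=O(\varepsilon n)$.

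Try all values of $s$ and $W$, repeat $n$ times, and keep the best set. By Markov's inequality, each repetition succeeds with probability at least $1/2$. $\square$

## 4 Hidden Solution Sparsification Algorithm

---

**Sparsification Algorithm**

**Input:** a graph $G=(V,E)$, a separation oracle for $\Phi$, and an integer $D$.

**Output:** $M$, $\mathcal Z$, $E^+$ and $E^-$.

* Let $M_0=V$ and $E_0=E$.
* For $t=1,\dots,D$, stopping early if $M_{t-1}=\varnothing$:

  A. *Solve the SDP.* Find $\varphi_t\in\Phi$ minimizing the total length of $E_{t-1}$. Write $d_t=d_{\varphi_t}$.

  B. *Remove one ball.* Choose $u_t\in M_{t-1}$ attaining $m_{\varphi_t}(M_{t-1})$. Draw $r$ uniformly from $[1/16,1/8]$, and set
  $$Z_t=\{v\in M_{t-1}:d_t(u_t,v)\le r\},\qquad M_t=M_{t-1}\setminus Z_t.$$

  C. *Cut edges.* Cut each edge of $E_{t-1}$ that is long or has exactly one end in $Z_t$. Let $E_t$ be the set of uncut edges in $E_{t-1}[M_t]$.

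* **Return** the last $M_t$ as $M$, the family $\mathcal Z=\{Z_t\}$, the set $E^-$ of all cut edges, and $E^+=E\setminus E^-$.

---

*Proof of Theorem 3.1.* Each round removes a vertex, so there are at most $n$ rounds. Each $Z_t$ has $d_t$-diameter at most $2r\le1/4$, so it is $\Phi$-feasible. Step C cuts every remaining edge that leaves $Z_t$. Hence each edge of $E^+$ lies inside $M$ or inside one $Z_t$.

Let $f_t=|E_t\cap E_K|$. After an early stop, take $Z_t$ and $E_t$ to be empty. The edges of $E_t$ lie in $M_{t-1}$ and are short under $\varphi_t$. Also $|Z_t|\ge m_{\varphi_t}(M_{t-1})$. So dispersion gives
$$f_t\le X\left(\frac{|Z_t|}{n}+\frac1D\right).$$
The sets $Z_t$ are disjoint, and therefore
$$f_1+\dots+f_D\le2X. \tag{6}$$
Since $f_t$ is non-increasing, $|E^+[M]\cap E_K|=f_D\le2X/D$. This is (1).

Now condition on everything before the choice of $r$ in round $t$. We claim that each edge $e=\{u,v\}\in E_{t-1}$ is cut with probability at most $2^{10}d_t(e)$. If $e$ is long, this bound exceeds 1. If $e$ is short, it is cut only when $r$ falls between $d_t(u_t,u)$ and $d_t(u_t,v)$. By the triangle inequality, this has probability at most $16\,d_t(e)$.

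By locality, round $t$ thus cuts at most $2^{10}C_0f_{t-1}$ edges meeting $\mathcal O$, in conditional expectation. Summing over $t$ and using $f_0\le X$ and (6) gives (2). $\square$

## 5 Structural Theorem

**Theorem 5.1.** *Fix $\mathcal P$, $\varepsilon$ and $D\ge2$, and let $k=\lceil512\ln D\rceil$. With probability at least $1-2^{-n}$, the following hold.*

*I. The set $E_R$ is $(X,D)$-dispersed for all unit vector solutions, where*
$$X=8\varepsilon|E_K|+2(k+2)nD.$$

*II. For every non-empty $V'\subseteq V$, the same is true of $E_R[V']$ on the vertex set $V'$, with $X=8\varepsilon|E_K[V']|+2(k+2)nD$.*

*Proof.* We prove an inequality for all labelings of vertices by $k$-bit strings, and then average it.

**A union bound.** For $M\subseteq V$ and $h:M\to\{0,1\}^k$, let $N_h$ be the set of pairs in $E_K[M]$ whose labels differ in at most $k/32$ positions. For a fixed $h$,
$$\mathbb E\,2^{|N_h\cap E_R|}=(1+\varepsilon)^{|N_h|}\le2^{2\varepsilon|N_h|}.$$
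By Markov's inequality, the bound
$$|N_h\cap E_R|\le2\varepsilon|N_h|+(k+2)n \tag{7}$$
fails with probability at most $2^{-(k+2)n}$. There are $(2^k+1)^n\le2^{(k+1)n}$ choices of $(M,h)$. So with probability at least $1-2^{-n}$, inequality (7) holds for all of them. Fix such an $E_R$. Taking $h$ constant on $V$ gives $|E_R|\le X$.

**Averaging.** Fix a unit vector solution $\varphi$ and a set $M$. Label each $u\in M$ by the signs of the inner products of $\varphi(u)$ with $k$ independent standard Gaussian vectors.

If $\varphi(u)$ and $\varphi(v)$ form an angle $\theta$, their labels differ in each position independently with probability $p=\theta/\pi$. Since $\sqrt{d_\varphi(u,v)}=2\sin(\theta/2)$,
$$\sqrt{d_\varphi(u,v)}\,/\pi\le p\le\sqrt{d_\varphi(u,v)}\,/2.$$
Consider a pair in $E_K[M]$.

* If it is short, then $p\le1/64$. By Markov's inequality, it lies in $N_h$ with probability at least $1/2$.
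* If it is not close, then $p\ge1/(4\pi)>1/16$. By Hoeffding's inequality, it lies in $N_h$ with probability at most $e^{-2k/32^2}\le1/D$.

Let $Q$ be the number of close pairs in $E_K[M]$. Taking the expectation of (7) over $h$ gives
$$\tfrac12\,\big|\{e\in E_R[M]:e\text{ is short}\}\big|\le2\varepsilon\big(Q+|E_K|/D\big)+(k+2)n. \tag{8}$$

To bound $Q$, let $P$ be a largest part of $\mathcal P$. Every pair of $E_K$ has an end outside $P$, so $Q\le(n-|P|)\,m_\varphi(M)$. Every vertex lies in at least $n-|P|$ pairs of $E_K$, so $n(n-|P|)\le2|E_K|$. Hence $Q\le2|E_K|\,m_\varphi(M)/n$. Substituting this in (8) proves Part I.

For Part II, repeat the argument for sets $M\subseteq V'$, using the same inequality (7). In (8), $E_K$ becomes $E_K[V']$. Counting inside $V'$ gives $Q\le2|E_K[V']|\,m_\varphi(M)/|V'|$. $\square$

## A Local SDP Relaxation for Small Set Expansion

The following lemma and its exchange argument are from [14]. We include the proof for completeness.

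**Lemma A.1.** *If $|S|=s\ge1$, then $\Phi_s$ is an $S$-local relaxation of $\{S,V\setminus S\}$ with $C_0=2$.*

*Proof.* The set $\Phi_s$ is non-empty, since it contains any assignment of distinct orthonormal vectors. Let $\varphi\in\Phi_s$ minimize the total length of $E'$. Move all vertices of $S$ to one unit vector orthogonal to $\varphi(V\setminus S)$.

The new solution lies in $\Phi_s$. Inner products stay non-negative. Their sum equals $s$ at a vertex of $S$ and does not increase at other vertices. The triangle inequalities hold because all distances are at most 2, those inside $S$ are 0, and those leaving $S$ are exactly 2.

Edges that avoid $S$ keep their lengths. Edges that meet $S$ now have total length $2|E'\cap E_K|$. By optimality, their total length under $\varphi$ was no larger. $\square$

## B Geometric Expansion Implies Dispersion

This appendix is needed only to recover the theorems of [14] under their original hypothesis. There, $F$ is *geometrically expanding with cut value $X$ up to scale $1/\sqrt D$*, where $D\ge4$, if the following holds for every power of two $\delta\in[1/\sqrt D,1/2]$, every SDP solution $\varphi$ and every $M\subseteq V$:

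> If each ball of radius $\delta$ centered in $M$ contains fewer than $\delta^2n$ vertices of $M$, then at most $2\delta^2X$ pairs of $F[M]$ have length at most $\delta/2$.

**Lemma B.1.** *Such an $F$ is $(144X,D)$-dispersed for all SDP solutions.*

*Proof.* Take a constant $\varphi$ and $\delta=1/2$. Then every set of $a=\lceil n/4\rceil-1$ vertices spans at most $X/2$ pairs of $F$. For $n\ge9$, a random such set contains a given pair with probability $\frac{a(a-1)}{n(n-1)}\ge1/72$. Hence $|F|\le36X$.

Now fix $\varphi$ and $M$, and let $q=m_\varphi(M)/n+1/D$. If $q>1/4$, then $|F|\le144qX$ and we are done.

Otherwise choose a power of two $\delta\in[1/\sqrt D,1/2]$ with $q\le\delta^2<4q$. Rescale $\varphi$ so that $d_\varphi$ is multiplied by $16\delta$. Balls of radius $\delta$ centered in $M$ now contain at most $m_\varphi(M)<\delta^2n$ vertices of $M$. Pairs that were short now have length at most $\delta/64$. So $F[M]$ has at most $2\delta^2X\le8qX$ short pairs. $\square$

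Together with Theorem 3.1, this gives Theorem 3.1 of [14]. The printed statement there places the expectation sign on the first of its two inequalities. Its proof, like ours, establishes the first in every run and the second in expectation. The lemma also gives the geometric expansion form of the Small Set Expansion theorem of [14], through the last sentence of Theorem 3.5.
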